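# Sharpness of the inverse CFL condition for some non monotone semi-Lagrangian schemes in stochastic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-Lagrangian schemes with truncated high order interpolation are consistent with Bellman equations when $\Delta x^2/h\to0$, where $h$ is the time step. Their convergence has been proved only when $\Delta x/h\to0$. We show that this gap cannot be closed. For four cubic schemes in dimension one, including the monotone cubic scheme of Debrabant and Jakobsen, uniform convergence for all bounded Lipschitz data holds if and only if $\Delta x/h\to0$. We also treat all tensor product interpolators that are exact on quadratics and have periodic nodes and exponentially decaying basis functions, with any bounded limiter that is inactive on nearly affine increasing data. In a large enough dimension, and for $h^2\le\Delta x\le M\sqrt h$, their worst case error is at least of order $\min(1,\Delta x/h)$, even for smooth data and smooth solutions. Finally, for the two spline schemes and any fixed ratio $\Delta x/h$, we give a one-dimensional problem on which they converge to a wrong limit along a sequence of grids.

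## 1 Introduction

After a reversal of time, the value function of a stochastic control problem with horizon 1 is the viscosity solution of

$$
\begin{aligned}
&\partial_t v-\inf_{a\in A}\Big(\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2v)+b_a\cdot Dv+c_av+f_a\Big)=0\quad\text{in }(0,1]\times\mathbf R^d,\\
&v(0,\cdot)=g .
\end{aligned}\tag{1}
$$

Here $b_a(t,x)$ and the $d\times q$ matrix $\sigma_a(t,x)$ are the drift and the volatility of the controlled process. A semi-Lagrangian scheme replaces this process by a random walk with time step $h$, and interpolates the value function on cells of size $\Delta x$. What is known about its convergence depends on the interpolator.

- With linear interpolation the scheme is monotone [4, 6]. By the theorem of Barles and Souganidis [1], it converges when $\Delta x^2/h\to0$.
- For first order equations with uniformly convex Hamiltonians, high order reconstructions were shown to converge when $\Delta x=O(h^2)$ in [7, 5]. Basti and Camilli [2] recently reached $\Delta x=o(h)$ for a one-dimensional CWENO scheme.
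- For (1), Debrabant and Jakobsen [6] proposed a monotonicity preserving cubic interpolator, and proved stability and consistency but not convergence. Warin [14] proved the bound $C(h^{1/4}+\Delta x/h)$ for this interpolator, and for Lagrange and spline interpolators truncated to the range of the data on each cell. The stationary case is treated in [15].
- Filtered schemes [10, 3] converge because a mesh dependent threshold keeps each step within $o(h)$ of a monotone step.

The inverse CFL condition $\Delta x/h\to0$ excludes the coarse grids that make high order interpolation attractive. In the first test case of [14], for instance, the high order schemes perform well with $\Delta x/h>150$. Since their consistency error is at worst $O(h+\Delta x^2/h)$, one may expect the term $\Delta x/h$ to be an artifact of the proof. We show that it is not.

1. For the truncated cubic Legendre, Chebyshev and spline interpolators, and for the interpolator of [6], the condition $\Delta x/h\to0$ is necessary and sufficient for uniform convergence on all one-dimensional problems with bounded Lipschitz data (Theorem 2).
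2. Consider any tensor product interpolator of order at least three that satisfies Assumption 1 below. In large dimension, and for $h^2\le\Delta x\le M\sqrt h$, its worst case error on smooth solutions is at least of order $\min(1,\Delta x/h)$ (Theorem 1). For $h^2\le\Delta x\le Mh$, dimension one is enough for the four cubic schemes, and dimension four for the quadratic one (Theorem 3). When $\Delta x=h$, linear interpolation thus has an error $O(h)$ on problems where these schemes have an error of order one.
3. For the two spline schemes and $h\le\Delta x/10$, a perturbation of an affine initial condition that is smaller than any power of $\Delta x$ produces an error of order one for the equation $\partial_tv+|\partial_xv-1|=0$ (Theorem 4). These schemes can also converge to a wrong limit on a fixed problem (Theorem 5).

Wrong limits of non monotone schemes were observed numerically in [13], and Theorem 5 is a relative of the non entropic discrete shocks of [12]. The patterns of period three used below go back to the nonlinear instability of centered differences [8]. Gordon [11] showed that an approximator which expands the maximum norm makes value iteration diverge for a suitable Markov process. His transitions are chosen state by state. This is not possible here, because Lipschitz coefficients are nearly constant at the scale of the grid. We let an oscillation of the numerical solution select the control at each node, and we use tensor powers, a standard way of amplifying a small gain, to make this oscillation grow.

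Section 2 fixes the notation. Section 3 gives the scheme and the general lower bound. Section 4 deals with the interpolators of [6, 14]. Section 5 contains two test cases whose discrete solutions can be followed by hand. A locality estimate is proved in the Appendix.

## 2 Notation and regularity results

The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $\mathbf 1=(1,\dots,1)$. We write $|w|_0$ for the supremum norm. The norm $|w|_1$ is the sum of $|w|_0$ and the Lipschitz constant of $w$ for the distance $|x-y|+|t-s|^{1/2}$. The usual assumption on the data is

$$
\sup_a\big(|g|_1+|\sigma_a|_1+|b_a|_1+|c_a|_1+|f_a|_1\big)\le\hat K. \tag{2}
$$

**Proposition 1** ([6, Proposition 2.1]). *Under (2), equation (1) has a unique bounded viscosity solution, $|v|_1<\infty$, and the comparison principle holds.*

We call a problem **smooth** if:

- $A$ is finite, $q=1$ and $c_a=0$;
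- the data are independent of $t$ and bounded together with all their derivatives;
- the solution is $v(t,x)=g(x)$.

A family of such problems is **uniformly smooth** if $A$, and the bounds on the data and on each derivative, are the same for the whole family.

The reference grid is $X^d$, where $X=\mathbf Z+\{\xi_0,\dots,\xi_{N-1}\}$ and $0=\xi_0<\dots<\xi_{N-1}<1$. Its cells are the integer translates of $[0,1]^d$. The node $y\in X^d$ corresponds to the physical point $\Delta x\,y$. A **ramp** of slope $p>0$ is a function $\pi(z)=\mu+p\,\mathbf 1\cdot z$ with $\mu\in\mathbf R$.

Given $\gamma>0$ and a grid function $V$ of at most linear growth, we measure the size of $V$ near $z\in\mathbf R^d$ by

$$
N_z(V)=\sup_{y\in X^d}e^{-\gamma|y-z|}|V(y)| .
$$

Note that $N_z\le e^{\gamma|z-z'|}N_{z'}$. Constants $C$ and $c_0>0$ never depend on $h$ or $\Delta x$.

## 3 General discretization

Let $T$ map grid functions to functions on $\mathbf R^d$. The scheme of [4, 14] is $V^0(y)=g(\Delta x\,y)$ and

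$$
V^{n+1}(y)=\inf_{a\in A}\Big[\frac1{2q}\sum_{i=1}^q\sum_\pm TV^n\Big(y+\frac{hb_a\pm\sqrt{qh}\,(\sigma_a)_i}{\Delta x}\Big)+hc_aV^n(y)+hf_a\Big]. \tag{3}
$$

Here $(\sigma_a)_i$ is the $i$th column of $\sigma_a$, and the coefficients are evaluated at $(nh,\Delta x\,y)$. The error is

$$
E(h,\Delta x)=\max_{nh\le1}\ \sup_{y\in X^d}|V^n(y)-v(nh,\Delta x\,y)| .
$$

We say that $T$ is **range preserving** if $TV$ is a continuous interpolant of $V$ that stays, on each cell, between the extreme nodal values of that cell.

**Proposition 2** ([14, Theorem 1] with $\tilde K_h=0$). *If $T$ is range preserving and (2) holds, then $E\le C(h^{1/4}+\Delta x/h)$ for $h$ small enough.*

Our lower bounds use the following description of a high order interpolator with a limiter.

**Assumption 1.**

(i) The one-dimensional operator $Jw(z)=\sum_{y\in X}\ell_y(z)w(y)$ reproduces polynomials of degree at most two. The functions $\ell_y$ are continuous, $\ell_{y+1}(z+1)=\ell_y(z)$, and $|\ell_y(z)|\le Ce^{-2\gamma|z-y|}$. We also write $J$ for its tensor product in dimension $d$.

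(ii) For every constant $\mu$, we have $|TV(z)-\mu|\le CN_z(V-\mu)$.

(iii) There is $\eta>0$, independent of $h$ and $\Delta x$, such that $TV(z)=JV(z)$ whenever $N_z(V-\pi)\le\eta p$ for some ramp $\pi$ of slope $p$.

By (i), $|JV(z)|\le CN_z(V)$, so the choice $T=J$ is allowed.

**Theorem 1.** *For every $J$ satisfying (i) there is a dimension $d_0$ with the following property. Let $d\ge d_0$, let $T$ satisfy Assumption 1, and let $M>0$.*

*(a) There is a uniformly smooth family of problems with $b_a=0$, indexed by the small pairs $(h,\Delta x)$ with $h^2\le\Delta x\le M\sqrt h$, for which*

$$
E(h,\Delta x)\ge c_0\Big(1\wedge\frac{\Delta x}h\Big). \tag{4}
$$

*(b) Let $(h_k,\Delta x_k)\to0$ with $\Delta x_k\le M\sqrt{h_k}$, and suppose that $\Delta x_k/h_k\not\to0$. Then there is a single smooth problem for which $E(h_k,\Delta x_k)\not\to0$.*

### 3.1 From a grid pattern to a lower bound

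We shall construct exact discrete solutions that are ramps plus oscillations. The next lemma, proved in the Appendix, allows us to make their data bounded.

**Lemma 1.** *Let Assumption 1 hold, with $q=1$, $c_a=0$ and $|g|_0+\sup_a|f_a|_0\le B$. Let $p,\mathcal R,S>0$. Let $U^n$, $nh\le1$, be grid functions with $|U^n(y)|\le B(1+|y|)$, and suppose that:*

- *for all $n$ and $z$, there is a ramp $\pi$ of slope $p$ with $N_z(U^n-\pi)\le\eta p/2$;*
- *at the nodes $|y|<\mathcal R$, we have $U^0=V^0$, the sequence $U^n$ satisfies (3) with $J$ in place of $T$, and the evaluation points in (3) are within distance $S$ of $y$.*

*Then $N_0(V^n-U^n)\le CB\,C_1^{\,n}e^{-\gamma\mathcal R/2}$, where $C_1$ depends only on $S$ and on the constants of Assumption 1.*

*One can take $C_1=1+CS$ if, in addition, $d=1$, $S\le1/4$, $T$ is range preserving, and*

$$
|TV(y+s)-V(y)|+|JV(y+s)-V(y)|\le C|s|\,N_y(V-\mu) \tag{5}
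$$

*for all $V$, all nodes $y$, all $|s|\le1/4$ and all constants $\mu$.*

A **move** is a triple $(\beta,s,\varphi)\in\mathbf R^d\times\mathbf R^d\times[0,\infty)$, made of a drift, a symmetric displacement and a cost. For a finite set of moves with $\min_a\varphi_a=0$, define

$$
\Phi(e)(y)=\min_a\Big[\tfrac12Je(y+\beta_a+s_a)+\tfrac12Je(y+\beta_a-s_a)+\varphi_a\Big].
$$

Then $\Phi(0)=0$, and $\Phi$ commutes with the addition of constants. A periodic grid function $W$ is an **unstable pattern** if there are $\rho>1$, $\kappa>0$ and $\kappa'\ge0$ such that

$$
\Phi(\alpha W)=\rho\alpha W-\alpha\kappa'\quad\text{for }0<\alpha\le1/\rho,\qquad\Phi(W)=W-\kappa. \tag{6}
$$

Such a pattern grows geometrically until its amplitude is one. From then on it moves down by $\kappa$ at every step.

**Proposition 3.** *Let Assumption 1 hold, let $W$ be an unstable pattern, and let $M>0$. Consider the small pairs $(h,\Delta x)$ such that, for all $a$,*

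$$
\Delta x\ge h^2,\qquad|\beta_a|\Delta x\le Mh,\qquad|s_a|\Delta x\le M\sqrt h .
$$

*Then (4) holds for a uniformly smooth family of problems. Moreover, if a sequence of such pairs tends to $0$ and $\inf_k\Delta x_k/h_k>0$, then $\liminf_k E(h_k,\Delta x_k)>0$ for a single smooth problem.*

*Proof.* Set

$$
p=h\wedge\Delta x,\qquad\varepsilon=\frac{\eta p}{2|W|_0},\qquad n_0=\Big\lfloor\frac1{2h}\Big\rfloor .
$$

Let $\widetilde W$ be a smooth periodic function that is equal to the constant $W(y)$ near each node $y$. Let $\chi\in C_c^\infty(\mathbf R^d)$ be equal to 1 on the ball of radius $R$, where $R$ is fixed below. Define

$$
g(x)=\chi\Big(\frac{px}{\Delta x}\Big)\Big[\frac{p\,\mathbf 1\cdot x}{\Delta x}+\varepsilon\rho^{-n_0}\widetilde W\Big(\frac x{\Delta x}\Big)\Big],
$$

$$
b_a=\frac{\Delta x}h\beta_a,\qquad\sigma_a=\frac{\Delta x}{\sqrt h}s_a,\qquad F_a=\frac\varepsilon h\varphi_a,
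$$

$$
f_a=F_a-\tfrac12\sigma_a^TD^2g\,\sigma_a-b_a\cdot Dg. \tag{7}
$$

Since $\min_aF_a=0$, the solution is $v=g$. The ratios $p/\Delta x$ and $\varepsilon/h$ are bounded. So is $\rho^{-n_0}\Delta x^{-j}\le\rho^{-n_0}h^{-2j}$, for each $j$. The family is therefore uniformly smooth.

At the nodes $|y|<R/p$ we have $hf_a=\varepsilon\varphi_a-p\,\mathbf 1\cdot\beta_a$. Since $J$ reproduces ramps, the sequence

$$
U^n(y)=p\,\mathbf 1\cdot y+\varepsilon\,\Phi^n(\rho^{-n_0}W)(y)
$$

satisfies (3) at these nodes, with $J$ in place of $T$. By (6), $U^n$ is a ramp plus $\varepsilon(\rho^{n-n_0}\wedge1)W$. Lemma 1 thus applies, with $\mathcal R=R/p$ and $S=\max_a(|\beta_a|+|s_a|)$.

As $n\le1/h\le1/p$, we can fix $R$, independently of the mesh, so that $|V^n(0)-U^n(0)|\le Ce^{-1/p}$. For $n=\lfloor1/h\rfloor$ and $h$ small, this gives

$$
v(nh,0)-V^n(0)\ge(n-n_0)\varepsilon\kappa-2\varepsilon|W|_0-Ce^{-1/p}\ge c_0\,p/h ,
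$$

which is (4).

For the last assertion, translate the $k$th problem by a vector of $\Delta x_k\mathbf Z^d$, so that the supports of the cut-off functions are at mutual distance at least 3. Let $g$ be the sum of the translated initial conditions. Let $b_a$, $\sigma_a$ and $F_a$ equal the $k$th constants on the $k$th support, and cut them off smoothly within distance 1 of it. Define $f_a$ by (7).

One of the $F_a$ vanishes identically and the others are nonnegative. Hence $v=g$ and the problem is smooth. Outside the ball $|y|<\mathcal R$, Lemma 1 uses only the bounds on $g$ and $f_a$. The estimate above therefore holds on the $k$th mesh at the $k$th center. ∎

### 3.2 Proof of Theorem 1

We construct an unstable pattern whose moves have $\beta_a=0$. Proposition 3 then gives (a), and gives (b) after passing to a subsequence.

*Step 1: a peak between the nodes.* The set $X+X$ is discrete and invariant under integer translations. Choose $\zeta$ with $2\zeta\notin X+X$. Choose $\delta>0$ such that distinct nodes are at least $2\delta$ apart and $\operatorname{dist}(2\zeta,X+X)\ge2\delta$.

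Let $P$ be a large integer and let $\omega=\pi/P$. Call a real number **far** if its distance to $\zeta+P\mathbf Z$ is at least $\delta$. All nodes are far.

Let $w_0(z)=\cos\omega(z-\zeta)$. Taylor's formula and (i) give $|Jw_0-w_0|_0\le C\omega^3$. At far points, $|w_0|\le1-\omega^2\delta^2/4$. Fix $P$ large and put $w=w_0/Jw_0(\zeta)$ on $X$. There is then $r\in(0,1)$ such that

$$
Jw(\zeta)=1,\qquad|w|\le r\ \text{ on }X,\qquad|Jw(z)|\,|Jw|_0\le r\ \text{ for far }z .
$$

In particular $|Jw|\le r$ at far points. Both $w$ and $Jw$ change sign under translation by $P$.

Let $\nu=(1-r)/6$, and take $d$ so large that $r^d\le\nu/8$. This defines $d_0$. Set $W(y)=\prod_iw(y_i)$. Then $|W|\le r^d$ on the grid, and $JW(z)=\prod_iJw(z_i)$.

*Step 2: one move for each node.* For $x\in X^d\cap[0,2P)^d$ and $\tau\in[0,\delta]$, put

$$
s=(\zeta+P+\tau,\zeta,\dots,\zeta)-x,\qquad Z_{x,\tau}(y)=\tfrac12JW(y+s)+\tfrac12JW(y-s).
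$$

Let $y$ be a node. Since $x_i+y_i\in X+X$, every coordinate of $y-s$ is far. Hence $|JW(y-s)|\le r^d$. There are two cases for the other term.

- Suppose $y-x\notin P\mathbf Z^d$. Then some coordinate of $y+s$ is far. Moreover, the factors of $JW(y+s)$ with index $i\ge2$ have modulus at most 1. Hence $|JW(y+s)|\le r$, and $Z_{x,\tau}(y)\ge-(r+r^d)/2$.
- Suppose $y-x\in P\mathbf Z^d$. Then $Z_{x,\tau}(y)=\pm Z_{x,\tau}(x)$ and $W(y)=\pm W(x)$, with the same sign.

At $y=x$ we have $Z_{x,0}(x)\le-(1-r^d)/2$ and $Z_{x,\delta}(x)\ge-(r+r^d)/2$. By continuity, $\tau\mapsto Z_{x,\tau}(x)$ takes every value in

$$
I=\Big[-\frac{1-r^d}2,\ -\frac{r+r^d}2\Big].
$$

Let $\Theta$ be a constant plus a multiple of $W$, with values in $I$. Choose $\tau_x$ so that $Z_{x,\tau_x}(x)=\Theta(x)$. Then $Z_{x,\tau_x}(y)\ge\Theta(y)$ at every node. In the first case this holds because $\Theta(y)\in I$. In the second case there is equality for the plus sign, and $Z_{x,\tau_x}(y)>0$ for the minus sign.

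Every node is congruent modulo $2P\mathbf Z^d$ to some $x$. Therefore

$$
\min_xZ_{x,\tau_x}=\Theta\quad\text{on }X^d. \tag{8}
$$

*Step 3: growth and saturation.* The functions

$$
\Theta_1=2W-\frac r2-\nu,\qquad\Theta_2=W-\frac r2-2\nu
$$

take their values in $I$, because $\frac12=\frac r2+3\nu$ and $r^d\le\nu/8$. Take the displacements given by (8) for $\Theta_1$ with cost 0, and those for $\Theta_2$ with cost $3\nu/4$. For $\alpha>0$ we get

$$
\Phi(\alpha W)=\alpha\Theta_1\wedge\big(\alpha\Theta_2+\tfrac34\nu\big).
$$

Now $\frac34\nu\le\Theta_1-\Theta_2\le\frac54\nu$. So the first term is the smaller one at every node when $\alpha\le1/2$, and the second is the smaller one at every node when $\alpha=1$. This is (6), with $\rho=2$, $\kappa'=r/2+\nu$ and $\kappa=r/2+5\nu/4$. ∎

**Remark 1.** For range preserving operators, the order in (4) is exact. Indeed,

$$
|TV(z)-g(\Delta x\,z)|\le\sup_y|V(y)-g(\Delta x\,y)|+C\Delta x .
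$$

On smooth problems the time discretization adds $O(h^2)$ per step, and $V^n$ is bounded. Hence $E\le C(1\wedge\Delta x/h)$ when $\Delta x\ge h^2$. On the same problems, linear interpolation gives $E\le C(h+\Delta x^2/h)$.

**Remark 2.** Uniform ellipticity does not remove the instability. Suppose that $J$ interpolates, and take $q=2d$. Let $d$ columns of $\sigma_a$ produce the displacement $s_a$. Let the other $d$ produce displacements of length $2P\lceil\sqrt h/\Delta x\rceil$ along the axes. Then $\sigma_a\sigma_a^T$ is bounded and uniformly positive definite.

With halved costs, $\Phi$ becomes $(\mathrm{Id}+\Phi)/2$ on $2P$-periodic functions. Replacing $2W$ by $3W$ in $\Theta_1$ restores (6). The construction of Proposition 3 with $\chi\equiv1$ then gives $V^n=U^n$, and hence (4). In this variant $g$ is affine plus periodic, so it is not bounded.

## 4 Some approximating operators

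### 4.1 Truncated Lagrange interpolators and cubic splines

The **truncation** of $JV$ is its projection, on each cell, onto the interval between the extreme nodal values of that cell. For Lagrange interpolators, $J$ is the interpolation of degree $N$ at $\xi_0,\dots,\xi_{N-1},1$ on each cell. With the names used in [14], we consider the following truncated operators.

- LEGEND 2: $N=2$ and $\xi_1=1/2$.
- LEGEND 3: $N=3$ and $\xi_1=1-\xi_2=(1-1/\sqrt5)/2$.
- TCHEB 3: $N=3$ and $\xi_1=1-\xi_2=1/4$.

For splines, $X=\mathbf Z$, and $JV$ is the piecewise cubic Hermite interpolant with nodal slopes $V'_j$. Write $\delta_j=V(j+1)-V(j)$. Call the cell $[j,j+1]$ **regular** if $\delta_j\neq0$ and the ratios $V'_j/\delta_j$ and $V'_{j+1}/\delta_j$ lie in $[0,3]$. On a regular cell, $JV$ is monotone [9].

- CUBIC is the truncated cardinal spline, for which $V'_{j-1}+4V'_j+V'_{j+1}=3(\delta_{j-1}+\delta_j)$.
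- MPCSL [6] starts from the centered slopes $V'_j=\frac7{12}(\delta_{j-1}+\delta_j)-\frac1{12}(\delta_{j-2}+\delta_{j+1})$. On each cell separately, the two slopes are modified, as a function of $(\delta_j,V'_j,V'_{j+1})$, so that the cubic becomes monotone. They are not modified on regular cells. In dimension $d$ the rule is applied one direction at a time.

We refer to LEGEND 3, TCHEB 3, CUBIC and MPCSL as **the four cubic operators**. For data of period three, both spline formulas reduce to

$$
V'_j=k\big(V(j+1)-V(j-1)\big),\qquad k=1\text{ for CUBIC},\quad k=\tfrac34\text{ for MPCSL}. \tag{9}
$$

**Proposition 4.** *CUBIC, MPCSL and all truncated Lagrange interpolators of degree $N\ge2$ are range preserving and satisfy Assumption 1. In dimension one they satisfy (5).*

*Proof.* Range preservation holds by construction, and it implies (ii). Property (i) is classical.

Suppose that $N_z(V-\pi)\le\eta p$. On the cell containing $z$, the function $JV-\pi$ is a polynomial of fixed degree bounded by $C\eta p$. Its gradient is then also bounded by $C\eta p$. For small $\eta$, $JV$ increases in each variable on that cell. It therefore lies between its values at two corners, which are nodes, and it is not truncated.

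For MPCSL, the value at $z$ results from finitely many one-dimensional interpolations. By induction on the direction, each of them acts on data within $C\eta p$ of an affine function of slope $p$, hence on a regular cell. This proves (iii).

In (5), we may assume that $|s|$ is smaller than the distance between nodes, since otherwise (ii) is enough. Then $y$ and $y+s$ lie in a common cell. The gradient bound for polynomials gives (5) for $J$ and for MPCSL. Truncation projects onto an interval containing $V(y)$, so it can only decrease the distance to $V(y)$. ∎

Together with Proposition 2 and Theorem 1, this gives the following.

**Corollary 1.** *Consider a truncated Lagrange interpolator of any degree $N\ge2$, in dimension $d\ge d_0$. Let $(h_k,\Delta x_k)\to0$ with $\Delta x_k=O(\sqrt{h_k})$. Then $E(h_k,\Delta x_k)\to0$ for every problem satisfying (2) if and only if $\Delta x_k/h_k\to0$.*

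### 4.2 The cubic operators in dimension one

In the next theorem no relation between $h$ and $\Delta x$ is assumed.

**Theorem 2.** *Let $d=1$, and let $T$ be one of the four cubic operators.*

*(a) There is $\hat K$ such that, for all small $h$ and $\Delta x$, the bound (4) holds for some problem satisfying (2), with two controls and $\sigma_a=c_a=0$.*

*(b) Let $(h_k,\Delta x_k)\to0$. Then $E(h_k,\Delta x_k)\to0$ for every problem satisfying (2) if and only if $\Delta x_k/h_k\to0$.*

*Proof.* We use periodic functions with the three nodes $-\xi,0,\xi$ in each period. For the Lagrange operators the period is 1 and $\xi=\xi_1$. For the splines the period is 3 and $\xi=1$.

Let $\psi$ take the values $-1,0,1$ at these nodes, and let $\phi$ take the values $1,0,1$. Then $J\psi$ is odd, $J\phi$ is even, and

$$
(J\psi)'(0)>0>(J\psi)'(\xi)=(J\psi)'(-\xi),\qquad(J\phi)'(\xi)=-(J\phi)'(-\xi)>0 .
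$$

For the splines this follows from (9). For the Lagrange operators, $J\psi$ and $J\phi$ are positive multiples of $z(1-z)(1-2z)$ and $z(1-z)$ on $[0,1]$. The derivative of the first polynomial at $\xi$ is $1-6\xi(1-\xi)$, which equals $-1/5$ for LEGEND 3 and $-1/8$ for TCHEB 3.

For small $\theta>0$, let

$$
\Gamma(e)=\big[Je(\xi+\theta)-e(\xi)\big]-\big[Je(-\xi+\theta)-e(-\xi)\big].
$$

We have $\Gamma(\psi)=O(\theta^2)$ and $\Gamma(\phi)=2\theta(J\phi)'(\xi)+O(\theta^2)$. So $W=\psi-\phi\,\Gamma(\psi)/\Gamma(\phi)$ satisfies $W=\psi+O(\theta)$ and $\Gamma(W)=0$.

On fixed neighbourhoods of the nodes, $JW$ increases near $0$ and decreases near $\pm\xi$, with slopes bounded away from zero. Hence $JW(\pm\xi+\theta)=W(\pm\xi)-\kappa$, with the same $\kappa$ for both signs. There is also $\theta'>0$ with $JW(-\theta')=W(0)-\kappa$. Both $\kappa$ and $\theta'$ are comparable to $\theta$. For $\theta\le\theta_0$, with $\theta_0$ small, we obtain at every node

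$$
JW(y+\theta)\wedge JW(y-\theta')=W(y)-\kappa. \tag{10}
$$

Take $\theta=\theta_0(1\wedge h/\Delta x)$, $p=\Delta x$ and $\varepsilon=\eta p/(2|W|_0)$. With $\chi$ as in Proposition 3, let $G(x)=x\chi(x)$ and

$$
b_1=\frac{\theta\Delta x}h,\quad b_2=-\frac{\theta'\Delta x}h,\quad f_a=-b_aG',\quad g(x)=G(x)+\varepsilon\chi(x)\,JW\Big(\frac x{\Delta x}\Big).
$$

These data satisfy (2) uniformly. Since $G$ is a stationary solution, comparison gives $|v-G|_0\le C\Delta x$.

By (10), the sequence $U^n(y)=\Delta x\,y+\varepsilon(W(y)-n\kappa)$ satisfies the hypotheses of Lemma 1, with $\mathcal R=R/\Delta x$ and $S\le C\theta$. The second part of the lemma gives $C_1^n\le e^{C\theta/h}\le e^{C/\Delta x}$. For a fixed large $R$, we get $|V^n(0)-U^n(0)|\le Ce^{-1/\Delta x}$. At $n=\lfloor1/h\rfloor$,

$$
v(nh,0)-V^n(0)\ge n\varepsilon\kappa-C\Delta x\ge c_0(1\wedge\Delta x/h).
$$

This proves (a).

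In (b), sufficiency is Proposition 2. For necessity, pass to a subsequence with $\inf_k\Delta x_k/h_k>0$. Place the corresponding problems far apart, as in Proposition 3. Let $G$ and $g$ be the sums of their translates, and let $f_a=-b_aG'$.

The resulting problem satisfies (2), and $|v-G|_0\le C\sup_k\Delta x_k$. This bound is as small as we wish once finitely many indices are discarded. At the $k$th center and the last time step, the $k$th numerical solution lies below $G$ by a fixed positive amount. ∎

### 4.3 Smooth solutions in low dimension

**Theorem 3.** *Let $T$ be one of the four cubic operators with $d\ge1$, or LEGEND 2 with $d\ge4$. Then conclusions (a) and (b) of Theorem 1 hold under the restriction $\Delta x\le Mh$ in place of $\Delta x\le M\sqrt h$, and with $\sigma_a=0$ in place of $b_a=0$.*

*Proof.* By Proposition 3, we need an unstable pattern with $s_a=0$. Extra coordinates can be ignored, so we take $d=1$ or $d=4$.

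Suppose that a periodic $W$ with values in $\{0,1\}$, a finite set $\mathcal B$, a point $z_0$, and numbers $\rho>1$, $u>0$ satisfy

$$
\min_{\beta\in\mathcal B}JW(y+\beta)=\rho W(y)-u,\qquad JW(z_0)=-u,\qquad JW(z_0+y-x)\ge W(y)-1-u \tag{11}
$$

for all nodes $x,y$ with $W(x)=1$. Take the moves $(\beta,0,0)$ for $\beta\in\mathcal B$. Add the moves $(z_0-x,0,1)$, where $x$ runs over the nodes of one period with $W(x)=1$.

Applied to $\alpha W$ with $0<\alpha\le1$, the added moves give at least $W(y)-\alpha u$. One of them gives equality when $W(y)=1$. Hence $\Phi(\alpha W)=(\rho\alpha\wedge1)W-\alpha u$, which implies (6). It remains to verify (11).

*The splines.* Let $W$ be the indicator function of $3\mathbf Z$. Then $JW$ is even, and by (9), for $0\le s\le1$,

$$
JW(s)=1-3s^2+2s^3+ks^2(1-s),\qquad JW(1+s)=-ks(1-s). \tag{12}
$$

Put $y_0=0$, $y_1=1$ and $y_2=2$. The slopes of $JW$ at these nodes are $0$, $-k$ and $k$.

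*The cubic Lagrange operators.* Let $W$ be the indicator function of $\xi+\mathbf Z$, where $\xi=\xi_1$. On $[0,1]$,

$$
JW(z)=\frac{z(1-z)(1-\xi-z)}{\xi(1-\xi)(1-2\xi)} .
$$

Put $y_0=\xi$, $y_1=1-\xi$ and $y_2=1$. The slope at $y_0$ is $0$ for LEGEND 3 and $2/3$ for TCHEB 3. The slope at $y_1$ is at most $-2$, and the left slope at $y_2$ is at least $2$.

In all four cases, $-1/4\le JW<0$ on $(y_1,y_2)$, and $JW\ge0$ on the rest of the period. For small $u$, choose small $s_\pm>0$ with $JW(y_1+s_+)=JW(y_2-s_-)=-u$. Let $\mathcal B=\{s_+,-s_-\}$ and $z_0=y_1+s_+$.

The minimum over $\mathcal B$ equals $-u$ at $y_1$ and at $y_2$. By the values of the slopes, it is at least $1-u/2$ at $y_0$. Thus (11) holds, with $\rho\ge1+u/2$.

*LEGEND 2.* Let $w$ have period 2 and the values $1,1,-1,-1$ at $0,\frac12,1,\frac32$. Then $Jw(z)=1+2z-4z^2$ on $[0,1]$, and $Jw(z+1)=-Jw(z)$.

Put $\Lambda=\sqrt5-1$ and $\tau=\Lambda/4$. We have $Jw(\tau)=\Lambda$ and $Jw(\tau+\frac12)=0$. So at each node $y$, one of the shifts $\tau$, $\tau-\frac12$ gives the value $\Lambda w(y)$, and the other gives $0$.

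Let $W(y)=\frac12\big(1+\prod_{i=1}^4w(y_i)\big)$ and $\mathcal B=\{\tau,\tau-\frac12\}^4$. The minimum over $\mathcal B$ equals $\frac12$ where $W=1$, and $\frac12(1-\Lambda^4)$ where $W=0$. Hence

$$
u=\tfrac12(\Lambda^4-1),\qquad\rho=\tfrac12\Lambda^4=28-12\sqrt5>1 .
$$

Finally, take $z_0=(\tau+1,\tau,\tau,\tau)$. Then $JW(z_0)=-u$, and $JW\ge-u$ on $z_0+X^4$. This gives (11). ∎

**Remark 3.** The dimension $d_0$ produced by Section 3.2 is large, and we have not tried to optimize it. We do not know whether LEGEND 2 needs the inverse CFL condition when $d\le3$. In part (b) of Theorems 1–3, convergence fails in the uniform norm on $\mathbf R^d$, which is the norm of Proposition 2, at points that go to infinity with $k$. The next section gives failures on fixed compact sets.

## 5 Some test cases

In this section $d=1$, $\sigma_a=c_a=0$, and $T$ is CUBIC or MPCSL.

### 5.1 An eikonal equation

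Take $A=[-1,1]$, $b_a=a$ and $f_a=-a$, so that (1) becomes

$$
\partial_tv+|\partial_xv-1|=0 .
$$

Let $g(x)=x+\epsilon\cos\big(2\pi x/(3\Delta x)\big)$. This initial condition is Lipschitz but unbounded. The solution stays within $\epsilon$ of $x$.

**Theorem 4.** *If $h\le\Delta x/10$ and $0<\epsilon\le\Delta x/2$, then for all $n$ and $j$,*

$$
V^n(j)\le j\Delta x-\frac{nh}3+\Delta x\Big(2+\log\frac{\Delta x}\epsilon\Big).
$$

For example, $\epsilon=e^{-1/\sqrt{\Delta x}}$ gives an error of at least $t/3-o(1)$ at every node.

*Proof.* Let $W$ be the indicator function of $3\mathbf Z$. Let $\theta=h/\Delta x$ and $u=k\theta(1-\theta)$, so that $0.675\,\theta\le u\le\theta$. We show by induction that

$$
V^n(j)=\Delta x\,\big(j+\alpha_nW(j)-m_n\big),\qquad0<\alpha_n\le1,\qquad m_{n+1}=m_n+u\alpha_n .
$$

Initially $\alpha_0=3\epsilon/(2\Delta x)$ and $m_0>0$.

Write $\alpha=\alpha_n$ and $TV^n(z)=\Delta x\,(z+e(z)-m_n)$. One step of the scheme replaces $e(j)$ by $\min_{|s|\le\theta}e(j+s)$, and it preserves the period three. By (9), the cells $[1,2]$ and $[2,3]$ are regular. So is $[0,1]$ when $\alpha\le2/3$. On regular cells, $e=\alpha JW$.

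*Node 2.* By (12), the new value is $-\alpha u$.

*Node 1.* The minimum on the right is $-\alpha u$. We check that the left side gives no smaller value. If $[0,1]$ is regular, then $e\ge0$ there. For CUBIC this remains true after truncation, since

$$
z+e(z)\ge(z+\alpha JW(z))\wedge1\ge z .
$$

For MPCSL on a cell that is not regular, $\alpha>2/3$, and $z+e(z)$ is a monotone cubic with increment $1-\alpha<1/3$.

A nonnegative quadratic $Q$ on $[0,1]$ is at most four times its mean. At the end points this follows from $\int_0^1Q=\frac34Q(\frac13)+\frac14Q(1)$ and from its mirror image, which settles the convex case. A concave $Q$ is at most twice its mean.

The slope of our cubic is therefore at most $4/3$, and $e(1-s)\ge-\theta/3\ge-\alpha u$ for $0\le s\le\theta$. So the new value at node 1 is $-\alpha u$.

*Node 0.* We now have $\alpha_{n+1}=\min_{|s|\le\theta}e(s)+\alpha u$. Range preservation gives $\alpha-s\le e(s)\le1-s$ on $[0,1]$. By (12), $e\ge\alpha(1-3\theta^2)$ on $[-\theta,0]$. Hence

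$$
\alpha-\theta\le\alpha_{n+1}\le1 .
$$

If $\alpha\le2/3$, we also have $\alpha_{n+1}\ge\alpha(1-3\theta^2+u)\ge\alpha e^{\theta/3}$. This completes the induction and shows that $\alpha_n\ge\frac12\wedge\alpha_0e^{n\theta/3}$.

Thus $\alpha_n\ge1/2$ as soon as $nh\ge3\Delta x\log(\Delta x/\epsilon)$. From then on, $\Delta x\,m_n$ increases by at least $h/3$ at each step. The estimate follows. ∎

### 5.2 Convergence to a wrong limit

**Theorem 5.** *For every $\lambda>0$ there are $\kappa>0$ and a problem satisfying (2), with finitely many controls, constant coefficients and a piecewise affine $g$, with the following property. Let $\Delta x\to0$ with $1/\Delta x$ an odd integer and $h=\Delta x/\lambda$. Then the numerical solutions converge, uniformly on the nodes of $[0,1]\times[0,1]$, to a Lipschitz function $w$ such that*

$$
w(t,\tfrac12)\le v(t,\tfrac12)-\lambda\kappa t .
$$

*Proof.* For both splines, $V'_j=\sum_{l\ge0}\mu_l(\delta_{j+l}+\delta_{j-1-l})$. For MPCSL, $(\mu_l)=(\frac7{12},-\frac1{12},0,\dots)$. For CUBIC, $\mu_l=\frac{1+r}2(-r)^l$ with $r=2-\sqrt3$.

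Let $K=(\mu_0-\mu_1)/\mu_0$, which equals $8/7$ or $1+r$. In both cases $1<K<2$ and, for all $l\ge0$,

$$
|\mu_l|\le\mu_0,\qquad|\mu_l-\mu_{l+2}|\le\mu_0,\qquad K\Big|\sum_{i\ge l}\mu_i\Big|\le\mu_0. \tag{13}
$$

We use the moves $(\pm\theta,0,0)$, and the moves $(l,0,1)$ for the integers $|l|\le L$. Below, $o(1)$ denotes a quantity that tends to zero as $\theta\to0$ and $L\to\infty$, uniformly in $n$ and $j$.

*Step 1: a staircase around a narrow well.* Define

$$
\kappa_n=\theta(1-\theta)\Big[K\mu_{nL}+\sum_{i=1}^n\big(\mu_{(i-1)L}-\mu_{(i-1)L+1}\big)(1+\kappa_{n-i})\Big]. \tag{14}
$$

This is a convolution equation whose kernel has $\ell^1$ norm $O(\theta)$ and whose forcing term converges. By the Neumann series, $\kappa_n=\theta(K\mu_0+o(1))$, and $\kappa_n$ tends to a limit $\kappa>0$.

Let $S_n=\kappa_0+\dots+\kappa_{n-1}$, and let $m=\operatorname{dist}(j,\{0,1\})$. Put

$$
e^n(j)=\begin{cases}i-S_{n-i},\quad\text{with }i=\lceil m/L\rceil,&\text{if }m\le nL,\\ n+K(m-nL),&\text{if }m\ge nL.\end{cases}
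$$

This function is nondecreasing in $m$. It has a step of height $1+\kappa_{n-i}$ just after $m=(i-1)L$, for $1\le i\le n$, and it has slope $K$ beyond $m=nL$. Its increments are at most 2 in modulus. The bracket in (14) is exactly its nodal slope at $j=1$.

*Step 2: $\Phi(e^n)=e^{n+1}$.* The shifts $\pm\theta$ change $e^n(j)$ by $\pm\theta(e^n)'_j+O(\theta^2)$.

Suppose first that $m=0$. On $[0,1]$, symmetry gives $Je^n(s)=e^n(0)-(e^n)'_1\,s(1-s)$. So the inward shift lowers the value by exactly $\kappa_n$, and the other moves raise it.

Suppose now that $m\ge1$. The best integer move replaces $m$ by $(m-L)\vee0$ and adds 1, which gives $e^{n+1}(j)$. We check that the shifts $\pm\theta$ do no better.

- If $m>nL$, then $e^n(j)-e^{n+1}(j)\ge K-1$, while these shifts gain only $O(\theta)$.
- If $1\le m\le nL$, then $e^n(j)-e^{n+1}(j)=\kappa_{n-i}=\theta(K\mu_0+o(1))$. The well, the other steps and the half-lines of slope $\pm K$ are at mutual distance at least $L-1$. All but the nearest of them contribute $o(1)$ in total to $(e^n)'_j$. By (13), the nearest one contributes at most $\mu_0+o(1)$ in modulus. The shifts therefore gain at most $\theta(\mu_0+o(1))$.

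Since $K>1$, the claim holds once $\theta$ is fixed small and $L$ is fixed large.

*Step 3: the problem.* For each move, set $b_a=\lambda\beta_a$ and $f_a=\lambda(\varphi_a-P\beta_a)$, where $P$ is a large constant. Let

$$
g(x)=P(x-\tfrac12)+K|x-\tfrac12|\qquad\text{for }|x|\le R,
$$

and extend $g$ continuously by constants. The point $\frac12$ is the midpoint of a cell. Renumber the nodes so that this cell has the end points $j=0,1$, and put

$$
U^n(j)=\Delta x\,\big(P(j-\tfrac12)+\tfrac K2+e^n(j)\big).
$$

The increments of $e^n$ are bounded. For $P$ large, Lemma 1 therefore applies, with $p=P\Delta x$, $S=L$ and $\mathcal R=R/\Delta x$. Since $n\le\lambda/\Delta x$, a fixed large $R>1+\lambda L$ makes $V^n-U^n$ tend to zero uniformly for $x\in[0,1]$.

As $S_n/n\to\kappa$, the limit is, with $y=x-\frac12$,

$$
w(t,x)=Py+\Big(\frac{1+\kappa}L|y|-\lambda\kappa t\Big)\vee\big(\lambda t+K(|y|-\lambda Lt)\big).
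$$

In particular $w(t,\frac12)=-\lambda\kappa t$.

On the other hand, controlled trajectories starting at $\frac12$ stay in $[-R,R]$, where $g(x)\ge P(x-\frac12)$. Also $f_a\ge-Pb_a$. Every control therefore has a nonnegative total cost, and $v(t,\frac12)\ge0$. ∎

**Remark 4.** The discrete solutions $U^n$ above are strictly increasing in space. The failure thus occurs for monotone solutions, the case for which MPCSL was designed in [6].

## 6 Appendix: proof of Lemma 1

Let $D^n=V^n-U^n$. Fix $n$ and drop it from the notation. We first show that, for every $z$,

$$
|TV(z)-JU(z)|\le CN_z(D). \tag{15}
$$

Let $\pi$ be the ramp associated with $z$. If $N_z(D)\le\eta p/2$, then (iii) gives $TV(z)=JV(z)$, and (15) follows from (i).

Otherwise $p\le2N_z(D)/\eta$. Since $N_z(\pi-\pi(z))\le Cp$, we get

$$
N_z(V-\pi(z))+N_z(U-\pi(z))\le CN_z(D). \tag{16}
$$

By (i) and (ii), both $TV(z)$ and $JU(z)$ are then within $CN_z(D)$ of $\pi(z)$. This proves (15), without any continuity assumption on the limiter.

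At a node $|y|<\mathcal R$, (15) and the inequality $|\inf-\inf|\le\sup|\cdot|$ give

$$
e^{-\gamma|y|}|D^{n+1}(y)|\le C'N_0(D^n),\qquad C'=Ce^{\gamma S}. \tag{17}
$$

By (ii), $|TV|_0\le C_0|V|_0$ for some $C_0\ge1$. Hence $|V^n|_0\le2BC_0^n$. At a node $|y|\ge\mathcal R$, it follows that

$$
e^{-\gamma|y|}|D^n(y)|\le CB\,C_0^ne^{-\gamma\mathcal R/2}.
$$

Since $D^0$ vanishes for $|y|<\mathcal R$, induction gives the first assertion, with $C_1=C_0\vee C'$.

Under the additional hypotheses we can take $C_0=1$. Let $z=y+s$ with $|s|\le S$, and distinguish the same two cases. In the first, apply (5) to $D$. In the second, apply (5) to $V$ and to $U$ with $\mu=\pi(z)$, and use (16). In both cases,

$$
|TV(y+s)-JU(y+s)-D(y)|\le C|s|\,N_y(D).
$$

Thus (17) holds with $C'=1+CS$, which gives the second assertion. ∎
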